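# Large-Batch Limits of Classifier-Free Guided Flows under Global Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Transport (GT) trains a conditional flow by matching noise to data in minibatches while ignoring labels. Each class is then trained mostly on its own part of the noise space, although sampling starts from all of it. We ask where the guided flow sends the remaining noise as the batch size $n$ grows. The answer depends on pairs that are almost never matched, so we first find the exact exponential rate at which the Hungarian algorithm matches any given pair, in every dimension. The rate is determined by the largest Kim–McCann–Warren volume of a convex gradient graph through the pair. For a convex class of probability $q$ that does not overlap the others, we deduce that a fraction $1-q$ of the samples collapses onto a null set, which is the class boundary when the optimal map is continuous. No guidance schedule of size $e^{o(n)}$ prevents this. We identify the exponential weight at which guidance starts to act on the class's own noise, and compute the limiting sampler on the line.

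## 1 Introduction

Minibatch optimal transport (OT) straightens flow matching trajectories by solving an assignment problem in each training batch [1, 2]. If the assignment ignores labels, the noise paired with a given class is no longer Gaussian, and conditional generation suffers [3]. Petrović et al. [4] call this coupling Global Transport. They show experimentally that it nevertheless beats independent pairing once classifier-free guidance (CFG) [5] is applied, and that it tolerates much larger guidance weights.

Their analysis bounds the guidance vector on average over training interpolants. They note that the bound vanishes for exact OT and does not cover the states visited during sampling. Those states matter. Exact OT assigns to a class of probability $q$ a region holding a fraction $q$ of the noise, and leaves the conditional field undefined on the rest. At any finite batch size, however, the field is defined everywhere, because every noise point is occasionally matched to the class. This suggests a question:

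> As the batch grows, where does the guided flow send the noise that belongs to other classes, and how much guidance is needed to change the outcome?

We study this for the exact Hungarian coupling and the exact regression fields, in any fixed dimension. Our contributions are:

- We prove a pointwise large deviation theorem for the minibatch OT coupling, with matching upper and lower bounds and an arbitrary target (Theorem 1).
- We show that bounded guidance reproduces the *unconditional* density inside the class support. Away from other classes, this persists for weights exponentially large in $n$ (Theorem 4). The rest of the mass collapses (Corollary 5).
- We show that our threshold exponent is sharp outside the convex hull of the other classes (Theorem 6).
- On the line we compute the limiting sampler. The relevant guidance scale is exponential in $n$ for disjoint classes and linear in $n$ for overlapping ones (Propositions 7 and 8).

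## 2 Background and preliminaries

**Minibatch coupling.** Let $p_0=\mathcal N(0,I_d)$, and let $p_1$ have finite second moment. Draw $n$ points from each, solve the quadratic assignment problem with ties broken uniformly, and select a matched pair $(X_0,X_1)$ uniformly. By exchangeability, its law has density

$$k_n(x,y)=n\,\mathbb P\big(\text{source 1 is assigned to target 1}\ \big|\ \text{they equal } x \text{ and } y\big)$$

with respect to $p_0\otimes p_1$. This formula defines $k_n$ at every pair $(x,y)$.

**Classes.** Under GT, each data point keeps its label $C$. Fix a class $c$ with probability $q\in(0,1)$. Write $p_1=\rho_c+\rho_o$, where $\rho_c=q\,p_1(\cdot\mid c)$ and $\rho_o$ is the contribution of the other classes. All statements about flows use the following assumption.

*Assumption A.* For $\bullet\in\{c,o\}$, $\rho_\bullet$ is a bounded density. It vanishes outside a bounded open set $\Omega_\bullet$ and is bounded away from zero on compact subsets of $\Omega_\bullet$.

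We write $S_\bullet$ for the closure of $\Omega_\bullet$. The sets $\Omega_c$ and $\Omega_o$ may overlap.

**Guided flow.** Let $X_t=(1-t)X_0+tX_1$. For $t<1$, the two groups contribute

$$f_\bullet(t,z)=(1-t)^{-d}\int p_0\Big(\frac{z-t\eta}{1-t}\Big)\,k_n\Big(\frac{z-t\eta}{1-t},\eta\Big)\,\rho_\bullet(\eta)\,d\eta \tag{1}$$

to the density of $X_t$. Let $\mu_c$, $\mu_o$ and $\mu$ be the means of $\eta$ under the two integrands and under their sum. The exact fields and the guidance vector are

$$u_t(z)=\frac{\mu-z}{1-t},\qquad u_t(z\mid c)=\frac{\mu_c-z}{1-t},\qquad g_t(z)=u_t(z\mid c)-u_t(z)=\frac{f_o}{f_c+f_o}\,\frac{\mu_c-\mu_o}{1-t}. \tag{2}$$

All of them depend on $n$. A guidance schedule is a bounded measurable function $w_n$ on $[0,1)$, with supremum norm $\|w_n\|$. The guided trajectory $Z^n_t(x)$ solves

$$\dot Z_t=u_t(Z_t)+w_n(t)\,g_t(Z_t),\qquad Z_0=x.$$

Appendix A.1 shows that it exists and is unique on $[0,1)$. The choice $w_n=1$ is unguided conditional sampling.

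**Optimal transport.** By Brenier's theorem [6], there is a convex $\varphi:\mathbb R^d\to\mathbb R$, unique up to a constant, such that $T=\nabla\varphi$ pushes $p_0$ to $p_1$. Let $\Gamma=\{(x,y):y\in\partial\varphi(x)\}$. We assume no regularity of $T$.

## 3 The Minibatch Coupling Away From the Optimal Map

For a closed proper convex function $\phi$, let $\nabla\phi_\#p_0$ be the image of the part of $p_0$ on which $\phi$ is finite and differentiable. Define its Hellinger affinity with the data, and the best affinity through a given pair:

$$B(\phi)=\int\sqrt{d(\nabla\phi_\#p_0)\,dp_1},\qquad V(x,y)=\sup\{B(\phi):y\in\partial\phi(x)\}\in[0,1].$$

**Theorem 1 (Exact rate of rare matches).** *For every $p_1$ and every $(x,y)$,*

$$\lim_{n\to\infty}k_n(x,y)^{1/(2n)}=V(x,y),$$

*and $V(x,y)=1$ exactly when $(x,y)\in\Gamma$. Moreover:*

1. *If $p_1$ has no atoms, then $V$ is continuous and the convergence is locally uniform.*
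2. *If $p_1$ has a density, the convergence is uniform on $\mathbb R^d\times K$ for every compact $K$. Also, $V$ extends continuously to the points $\infty\theta$ at infinity in each unit direction $\theta$, with*

$$V(\infty\theta,y)^2=p_1\{\eta:\langle\theta,\eta-y\rangle\le0\}. \tag{3}$$

The proof is in Appendix A.2. The upper bound follows from Sanov's theorem. The lower bound does not, because matching one prescribed pair is not an open condition on the empirical measures. We plant many copies of the pair, show that almost all of them are matched to each other, and then delete all but one.

**Geometric meaning.** Suppose that $p_1$ has a density and that $\phi$ is smooth with positive definite Hessian. A change of variables gives

$$B(\phi)=\int\sqrt{p_0(\xi)\,p_1(\nabla\phi(\xi))\,\det D^2\phi(\xi)}\;d\xi .$$

This is the volume of the graph of $\nabla\phi$ in the pseudo-Riemannian metric of Kim, McCann and Warren [7], who proved that the optimal map maximizes it. Theorem 1 gives the non-maximal volumes a probabilistic meaning: they measure how often the Hungarian algorithm makes a given wrong match.

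**The conditional field off the training paths.** Theorem 1 selects an extension of the conditional field to states that exact OT never visits.

**Corollary 2 (Limiting conditional field).** *Fix $t<1$ and $z$. If $\eta\mapsto V\big(\frac{z-t\eta}{1-t},\eta\big)$ has a unique maximizer $\eta^*$ on $S_c$, then $u_t(z\mid c)\to(\eta^*-z)/(1-t)$.*

## 4 Batch Size and Classifier-Free Guidance

### 4.1 The guidance threshold

Take $(x,y)\in\Gamma$ and follow the straight path from $x$ to $y$. A training path ending at $\eta$ crosses it at time $t$ exactly when that path starts at $x+s(y-\eta)$, where $s=t/(1-t)$. By (2), guidance is generated by such crossings with $\eta$ in another class. For $y\in\Omega_c\setminus S_o$ we therefore define

$$\Lambda(y)=-2\log\sup\big\{V(x+s(y-\eta),\eta):\ (x,y)\in\Gamma,\ \eta\in S_o,\ s\ge0\big\}. \tag{4}$$

For $\lambda\ge0$, let $U_\lambda=\{y\in\Omega_c\setminus S_o:\Lambda(y)>\lambda\}$.

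**Proposition 3 (The threshold is positive).** *Each $U_\lambda$ is open. The set $U_0$ contains almost every point of $\Omega_c\setminus S_o$, and every point if $\varphi$ is differentiable. Also, $\Lambda\le-\log(1-q)$.*

### 4.2 Below the threshold, the interior is unchanged

**Theorem 4 (Large-batch limit of the guided flow).** *Suppose that either*

- *(i) $\sup_n\|w_n\|<\infty$ and $O=\Omega_c$; or*
- *(ii) $\limsup_n\frac1n\log\|w_n\|\le\lambda$ for some $\lambda\ge0$, and $O=U_\lambda$.*

*Let $\varphi$ be differentiable at $x$, and let $t_n<1$ tend to $1$.*

- *(a) If $T(x)\in O$, then $\sup_{t<1}|Z^n_t(x)-(1-t)x-tT(x)|\to0$.*
- *(b) If $T(x)\notin O$, then $Z^n_{t_n}(x)$ has no limit point in $O$.*

*Consequently, for $X_0\sim p_0$ and every continuous $\psi$ with compact support in $O$,*

$$\mathbb E\,\psi\big(Z^n_{t_n}(X_0)\big)\longrightarrow\int\psi\,dp_1 .$$

The limit is the unconditional law $p_1$. If $\Omega_o\subset\Omega_c$, a sampler with bounded guidance therefore forgets the label completely. If the classes are disjoint, it puts only mass $q$ in $U_0$. The next result locates the remainder.

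**Corollary 5 (Boundary collapse).** *Let $\Omega_c$ be convex and disjoint from $\Omega_o$, and let $\inf_{\Omega_c}\rho_c>0$. Let $w_n(t)\ge1$ and $\log\|w_n\|=o(n)$. Then $Z^n_1(x)=\lim_{t\uparrow1}Z^n_t(x)$ exists and lies in $S_c$ for all $n$ and $x$. Every weak limit point of the laws of $Z^n_1(X_0)$ has the form*

$$q\,p_1(\cdot\mid c)+(1-q)\,\nu,$$

*where $\nu$ is a probability measure on the compact Lebesgue-null set $S_c\setminus U_0$. If $\varphi$ is differentiable, this set is $\partial\Omega_c$.*

Every sample thus lies in the support of the correct class, yet each limit law is at total variation distance $1-q$ from the target. The result covers guidance intervals and all weights polynomial in $n$.

### 4.3 The threshold is sharp

**Theorem 6 (Guidance acts above the threshold).** *Let $\varphi$ be differentiable at $x$, and let $y=T(x)\in\Omega_c\setminus\operatorname{conv}S_o$. Suppose that $x$ is the only point with $(x,y)\in\Gamma$, as holds for almost every $x$. If the weights $w_n>0$ are constant in time and $\liminf_n\frac1n\log w_n>\Lambda(y)$, then*

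$$\liminf_n\ \sup_{t<1}|Z^n_t(x)-(1-t)x-ty|>0 .$$

Together with Theorem 4(a), this shows that the weight needed to move such a trajectory is $\exp\big(n\Lambda(y)+o(n)\big)$. The proofs for this section are in Appendices A.3–A.5.

## 5 Exact Limits on the Line

Let $d=1$. Let $F$ and $G$ be the distribution functions of $p_0$ and $p_1$, and put $\vartheta(s)=\arcsin\sqrt s$. Then

$$V(x,y)=\cos\big(\vartheta(F(x))-\vartheta(G(y))\big). \tag{5}$$

**Disjoint classes.** In this case we can treat constant weights of any size.

**Proposition 7 (Guidance enlarges the collapsed mass).** *Let $\Omega_c=(y_-,y_+)$ lie to the right of $\Omega_o$, with $\inf_{\Omega_c}\rho_c>0$. Let $w_n\ge1$ be constants with $\frac1n\log w_n\to\lambda\in[0,\infty]$. Define $y_\lambda\in[y_-,y_+]$ by*

$$G(y_\lambda)=\sin^2\min\Big\{\frac\pi2,\ \vartheta(1-q)+\arccos e^{-\lambda/2}\Big\}.$$

*Then $Z^n_1(x)\to\max\{T(x),y_\lambda\}$ for almost every $x$.*

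The limit law has an atom of mass $G(y_\lambda)\ge1-q$. Stronger guidance moves this atom away from the other classes and makes it heavier. By passing to subsequences, we see that no sequence of constant weights $w_n\ge1$ makes the sampler converge to $p_1(\cdot\mid c)$.

**Overlapping classes.** Here guidance acts much earlier.

**Proposition 8 (Linear guidance ascends the classifier).** *Let $\Omega_c=\Omega_o$ be an interval on which $p_1$ is $C^1$ and $h=\rho_c/p_1$ is $C^2$. Let $w_n$ be constants with $w_n/n\to\omega\in[0,\infty)$. Writing $x=F^{-1}(s)$ and $y=G^{-1}(s)$, consider*

$$\dot s=\omega\,\frac{2(1-t)\,p_0(x)\,p_1(y)}{\big((1-t)p_1(y)+t\,p_0(x)\big)^3}\;s(1-s)\,(\log h)'(y),\qquad s_0=F(x_0).$$

*If the solution exists in $(0,1)$ for $t\in[0,1]$, then $Z^n_t(x_0)\to(1-t)F^{-1}(s_t)+tG^{-1}(s_t)$ uniformly in $t<1$.*

Weights of size $o(n)$ therefore have no effect in the limit. At weights of order $n$, the predicted endpoint $G^{-1}(s_t)$ climbs the noiseless classifier $h$ and never crosses one of its critical points. In particular, "bounded" in Theorem 4(i) cannot be replaced by "subexponential". Both propositions are proved in Appendix A.6.

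## 6 Related Work

**Minibatch optimal transport.** Cheng and Schwing [3] identified the mismatch between the conditional source and the Gaussian. Boïté, Delon and Nadjahi [8] prove that the expected batch plan converges to the optimal plan. For finite targets they also prove rates and well-posedness of the flow. They leave open a precise description of how minibatching differs from entropic regularization. For finite targets, Jeon [9] finds the exact $n^{-3/2}$ asymptotics of the squared Wasserstein error of the plan, and gives upper bounds on the probability of a wrong match. Theorem 1 gives the exact exponent of that probability for every target.

**Large deviations in transport.** Ganesh and O'Connell [10] prove large deviations for the empirical matching *cost*, and Trashorras [11] treats the bottleneck cost. Our upper bound takes the same starting point, Sanov's theorem, but concerns a single edge. Bernton, Ghosal and Nutz [12] prove the entropic counterpart of Theorem 1. Under their hypotheses the rate is the Kantorovich duality gap, which depends on the marginals only through the potentials. Formula (5) with $F=G$ shows a different behavior: the minibatch rate is a function of ranks and stays bounded in $x$ for each fixed $y$. The volume functional comes from [7]. Its one-dimensional form also governs longest increasing subsequences [13]. On the line, $k_n$ is the density of Baker's order-statistics copula [14].

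**Theory of guidance.** For independent couplings, Chidambaram et al. [15] show in one-dimensional mixtures that large weights push samples to the edge of the class farthest from the other class. The collapse found here has a different cause. It is already present at $w=1$, and on the line it starts at the edge nearest to the other class.

## 7 Conclusion

At large batch size, the guided GT sampler is governed by exponentially rare matches, whose rate is a constrained maximal volume. The class's own noise follows the optimal map, and the noise of other classes is kept out of the interior. Away from class overlap, this persists until the guidance weight is exponential in the batch size. In this regime, GT tolerates large weights for the same reason that guidance cannot repair its source mismatch.

**Limitations and future work.** The results concern exact fields, with $d$ fixed and $n\to\infty$. Since $\Lambda\le-\log(1-q)$, the threshold for a rare class is large only when a batch contains many of its examples. The ImageNet experiments of [4] have $nq\approx0.26$, so our results neither explain nor contradict their FID gains. For $d\ge2$ we do not identify the measure $\nu$, the sampler above the threshold, or the guidance scale for overlapping classes.

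## Appendix A: Proofs and Derivations

Write $H(\alpha\mid\gamma)=\int\log\frac{d\alpha}{d\gamma}\,d\alpha$, allowing $\gamma$ to have mass less than one. Put $\mathcal H(\alpha,\beta)=H(\alpha\mid p_0)+H(\beta\mid p_1)$. We use four standard facts.

- **Rockafellar** [16, Ch. 12]. A set is cyclically monotone if and only if it lies in the graph of $\partial\phi$ for a closed proper convex $\phi$. An assignment is optimal if and only if its pairs are cyclically monotone, so deleting pairs preserves optimality.
- **Minty** [16, Ch. 12]. For $0<t<1$, the map $(x,y)\mapsto(1-t)x+ty$ is a bijection from $\Gamma$ to $\mathbb R^d$.
- **Stability** [6, Thm. 5.20]. A weak limit of optimal plans supported in a fixed compact set is optimal.
- **Sanov** [17, Thm. 6.2.10]. The function $\mathcal H$ has weakly compact sublevel sets. The two empirical measures of independent $m$-samples from $p_0$ and $p_1$ lie in a weakly closed set $\mathcal F$ with a probability $P_m$ satisfying $\limsup\frac1m\log P_m\le-\inf_{\mathcal F}\mathcal H$.

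### A.1 Finite batches

Let $E_m(x,y)$ be the event that some optimal assignment between $(x,\xi_1,\dots,\xi_m)$ and $(y,\eta_1,\dots,\eta_m)$ pairs $x$ with $y$. Let $a_m(x,y)$ be its probability for independent $\xi_i\sim p_0$ and $\eta_i\sim p_1$.

If two assignments give different target values to some source, they do so for some $\xi_i$. Their cost difference is then a nonconstant affine function of $\xi_i$. So the optimal assignment is almost surely unique up to permuting identical targets, and

$$a_{n-1}\le k_n\le n\,a_{n-1}, \tag{6}$$

with equality on the right if $p_1$ has no atoms.

**Lemma 9.**

1. *If $\langle\xi-x,\eta-y\rangle>0$ for all $(\xi,\eta)\in A\times A'$, then $a_m(x,y)\ge(p_0(A)\,p_1(A'))^m$.*
2. *If $p_1$ has density at least $b$ on the ball of radius $r$ about $y$, then $a_m(x,y)\ge(c_d\,b\,r^d)^m$ for all $x$, where $c_d>0$ depends only on $d$.*
3. *The function $a_m(\cdot,y)$ is $\sqrt m$-Lipschitz.*

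*Proof.* (1) Suppose that all $\xi_i\in A$ and all $\eta_j\in A'$. If $x$ were paired with $\eta_j$ and $\xi_i$ with $y$, exchanging the targets would strictly lower the cost.

(2) Choose a unit vector $\theta$ with $x=-|x|\theta$, and let $\mathcal C=\{v:\langle v,\theta\rangle>|v|/\sqrt2\}$. Any two vectors in $\mathcal C$ have positive inner product, and $\mathcal C-x\subset\mathcal C$. Apply (1) with $A=\mathcal C$ and $A'=y+\mathcal C$.

(3) Translating all sources does not change the optimal assignments. So $a_m(x,y)$ is the probability of a fixed event when $\xi_i\sim\mathcal N(-x,I_d)$. Apply Pinsker's inequality. ∎

Under Assumption A, part (2) gives $f_c,f_o>0$ everywhere. Part (3) then shows that the fields (2) are locally Lipschitz on $[0,1)\times\mathbb R^d$. They grow at most linearly because the means are bounded. Hence $Z^n_t(x)$ is well defined for $t<1$.

### A.2 Proof of Theorem 1

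Call a pair of probability measures $(\alpha,\beta)$ *compatible* with $(x,y)$ if it has a coupling $\kappa$ such that $\operatorname{supp}\kappa\cup\{(x,y)\}$ is cyclically monotone. Compactify the source space by the points $\infty\theta$. Call $(\alpha,\beta)$ compatible with $(\infty\theta,y)$ if $\beta$ is concentrated on the half-space in (3). Let $I(x,y)$ be the infimum of $\mathcal H$ over compatible pairs.

**Step 1: $I=-2\log V$.** At infinity, with $V$ defined by (3), this follows by conditioning $p_1$ on the half-space.

For finite $x$, take a compatible pair with $\mathcal H<\infty$, and let $\phi$ be given by Rockafellar's theorem. Since $\alpha$ has a density, $\beta=\nabla\phi_\#\alpha$. Put $\gamma=\nabla\phi_\#p_0$. Data processing and Jensen's inequality give

$$\mathcal H(\alpha,\beta)\ge H(\beta\mid\gamma)+H(\beta\mid p_1)=2H\big(\beta\mid\sqrt{\gamma p_1}\big)\ge-2\log B(\phi).$$

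Conversely, let $y\in\partial\phi(x)$ and $B(\phi)>0$. The measures $\beta=\sqrt{\gamma p_1}/B(\phi)$ and $\alpha=\big(\frac{d\beta}{d\gamma}\circ\nabla\phi\big)p_0$, with density zero where $\nabla\phi$ is undefined, are compatible with $(x,y)$. They give equality throughout.

**Step 2: upper bound.** Compatibility is closed under weak convergence of the measures together with convergence of the point. Indeed, the couplings $\kappa_j$ are tight, and each point in the support of a limit is a limit of points of $\operatorname{supp}\kappa_j$. So the cyclic inequalities pass to the limit. If finite points $x_j$ tend to $\infty\theta$, divide $\langle x_j-\xi_j,y_j-\eta_j\rangle\ge0$ by $|x_j|$ to obtain the half-space condition. That condition also passes to limits among points at infinity.

Let $(x_m,y_m)\to(x,y)$, with $x$ possibly infinite. Let $\mathcal F_r$ be the set of pairs compatible with some point within distance $r$ of $(x,y)$, in a metric for the compactification. For small $r$ these sets are closed, and they decrease to $\mathcal F_0$. Since $\mathcal H$ has compact sublevel sets, $\inf_{\mathcal F_r}\mathcal H\uparrow I(x,y)$, and $I(x,y)$ is attained when finite.

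On $E_m(x_m,y_m)$, the empirical measures of the $\xi_i$ and $\eta_i$ lie in $\mathcal F_r$ for large $m$. Sanov's theorem gives

$$\limsup_m\tfrac1m\log a_m(x_m,y_m)\le-I(x,y).$$

Attainment also shows that $I(x,y)=0$ exactly when $(p_0,p_1)$ is compatible with $(x,y)$. For finite $x$, uniqueness of $\varphi$ makes this equivalent to $(x,y)\in\Gamma$.

**Step 3: reduction for the lower bound.** Let $(x_m,y_m)\to(x,y)$ with $x$ finite. Assume that $p_1$ has no atoms or that $y_m=y$ for all $m$. Fix a compatible pair $(\alpha,\beta)$ with $\mathcal H<\infty$, with coupling $\kappa$ and potential $\phi$.

We may assume that $\alpha$ and $\beta$ have compact supports and bounded densities relative to $p_0$ and $p_1$. To see this, condition $\kappa$ on the event that $|\xi|$, $|\eta|$, $\frac{d\alpha}{dp_0}(\xi)$ and $\frac{d\beta}{dp_1}(\eta)$ are all at most $R$. This preserves compatibility. As $R\to\infty$, the unnormalized marginal densities increase to the original ones, so the entropies converge by dominated convergence.

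We claim that $\kappa^\circ=\frac12(\kappa+\delta_{(x,y)})$ is the *unique* optimal plan between its marginals. Its support is a compact subset of the graph of $\partial\phi$, so $\phi$ and $\phi^*$ are bounded on the respective projections. Integrating $\phi(\xi)+\phi^*(\eta)\ge\langle\xi,\eta\rangle$ shows that a plan with these marginals is optimal exactly when it is concentrated on that graph. The part of such a plan over $\{\xi\ne x\}$ has first marginal $\alpha/2$, so it equals $\kappa/2$. What remains has marginals $\delta_x/2$ and $\delta_y/2$. This proves the claim.

**Step 4: planting and deleting.** Fix $\varepsilon>0$ and let $N=\lceil(1+\varepsilon)m\rceil$. Take the first $N$ terms of independent i.i.d. sequences from $\alpha$ and $\beta$. Add $N$ copies of $x_m$ and $N$ copies of $y_m$, and solve this assignment problem of size $2N$. By stability and Step 3, the optimal plans converge weakly to $\kappa^\circ$ almost surely.

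Let $A$ and $A'$ be the open balls of radius $r$ about $x$ and $y$. At least $N-o(N)$ matched pairs lie in $A\times A'$. Among them, at most

$$N\big(\alpha(A)+\beta(A'\setminus\{y\})\big)+o(N)$$

use a drawn source, or a drawn target different from $y$. A drawn target equal to $y$ can occur only in the case $y_m=y$, and it can then be interchanged with a planted copy. Letting $r\downarrow0$, we obtain an optimal assignment with $N-o(N)$ pairs that join two planted points.

By counting, equally many pairs join two drawn points. So with probability tending to one, we can keep one planted pair and $m$ drawn pairs and delete the rest. The result is still optimal. Hence $E_m(x_m,y_m)$ occurs for some $m$ of the drawn sources and some $m$ of the drawn targets. With $Q_m=\alpha^{\otimes m}\otimes\beta^{\otimes m}$, a union bound gives

$$\binom Nm^2Q_m\big(E_m(x_m,y_m)\big)\ge1-o(1).$$

Now $\frac1m\log\binom Nm\to(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$, which vanishes as $\varepsilon\downarrow0$. Therefore $Q_m(E_m(x_m,y_m))\ge e^{-o(m)}$.

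**Step 5: change of measure.** Under $Q_m$, the variables

$$L_i=\log\frac{d\alpha}{dp_0}(\xi_i)+\log\frac{d\beta}{dp_1}(\eta_i)$$

are i.i.d., bounded above, and have mean $\mathcal H=\mathcal H(\alpha,\beta)$. For each $\delta>0$, Chernoff's bound gives $b>0$ such that $Q_m(\sum L_i>m(\mathcal H+\delta))\le e^{-bm}$. Hence

$$a_m(x_m,y_m)\ge e^{-m(\mathcal H+\delta)}\big(e^{-o(m)}-e^{-bm}\big).$$

Letting $\delta\downarrow0$ and optimizing over $(\alpha,\beta)$ gives $\liminf\frac1m\log a_m(x_m,y_m)\ge-I(x,y)$.

**Step 6: lower bound at infinity.** Let $p_1$ have a density, and let $(x_m,y_m)\to(\infty\theta,y)$. For large $m$, Lemma 9(1) applies with

$$A=\{|\xi|\le R\},\qquad A'=\{|\eta|\le R,\ \langle\theta,\eta-y\rangle\le-1/R\}.$$

Letting $R\to\infty$ gives the matching lower bound, because $p_1$ gives no mass to hyperplanes.

**Conclusion.** By (6), $k_n(x_n,y_n)^{1/(2n)}\to V(x,y)$ along all the sequences considered. Constant sequences give the pointwise statement. In cases 1 and 2, the convergence holds along every sequence of finite points converging in the relevant space. A diagonal argument then shows that $V$ is continuous there, and compactness gives uniform convergence. ∎

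### A.3 Estimates on the fields

Assumption A is now in force. Define the continuous functions

$$M_\bullet(t,z)=\max_{\eta\in S_\bullet}V\Big(\frac{z-t\eta}{1-t},\eta\Big).$$

Theorem 1 and (1) give

$$f_\bullet^{1/(2n)}\to M_\bullet\quad\text{locally uniformly on }[0,1)\times\mathbb R^d. \tag{7}$$

The upper bound is immediate. For the lower bound, integrate over a small closed ball in $\Omega_\bullet$ near a maximizer. The same ball works for all nearby $(t,z)$.

**Proof of Corollary 2.** By the same bounds, the complement of any neighborhood of $\eta^*$ contributes an exponentially small fraction of $f_c$. Hence $\mu_c\to\eta^*$. ∎

The domain of $\varphi^*$ is convex and has full $p_1$-measure, so its interior contains $\Omega_c$. Thus, for compact $K\subset\Omega_c$, the set $\Gamma_K=\{(x,y)\in\Gamma:y\in K\}$ is compact and projects onto $K$.

**Proof of Proposition 3.** For compact $K\subset\Omega_c\setminus S_o$, the function maximized in (4) is continuous on the compact set $\Gamma_K\times S_o\times[0,\infty]$. So the supremum is attained there, $\Lambda$ is lower semicontinuous, and $U_\lambda$ is open.

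For $0<s<\infty$, monotonicity of $\Gamma$ shows that $(x+s(y-\eta),\eta)\notin\Gamma$. For $s=\infty$, the half-space in (3) misses a neighborhood of $y$. In both cases $V<1$. Hence $\Lambda(y)=0$ requires some $\partial\varphi(x)$ to contain both $y$ and a point of $S_o$.

This cannot happen if $\varphi$ is differentiable. In general, almost every $y\in\Omega_c$ is the image of a differentiability point of $\varphi$, because $T_\#p_0=p_1$. Almost every $y\in\Omega_c$ also has only one preimage in $\Gamma$, because $\varphi^*$ is differentiable almost everywhere there. So $\Lambda>0$ almost everywhere.

Finally, a batch contains no point of class $c$ with probability $(1-q)^n$. Hence $f_o(0,x)\ge p_0(x)(1-q)^n$, and (7) gives $M_o(0,x)^2\ge1-q$. Take $s=0$ in (4). ∎

**Lemma 10.** *In either case of Theorem 4, let $K\subset O$ be compact, and write $\tilde u=u+w_ng$.*

1. *For large $n$, $\tilde u_t((1-t)x+ty)$ is bounded uniformly in $n$, $t\in[0,1)$ and $(x,y)\in\Gamma_K$.*
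2. *For every $\delta>0$, it converges to $y-x$ uniformly over $t\in[\delta,1-\delta]$ and $(x,y)\in\Gamma_K$.*
3. *For $(x,y)\in\Gamma_K$, the fields $\tilde u$ are uniformly bounded on a neighborhood of $(0,x)$ for large $n$.*

*Proof.* Let $z=(1-t)x+ty$, and substitute $\eta=y+(1-t)v$ in (1). The endpoints become $(x-tv,\,y+(1-t)v)$, their difference is $y-x+v$, and $f_\bullet=\int W_\bullet(v)\,dv$ with

$$W_\bullet(v)=p_0(x-tv)\;\rho_\bullet(y+(1-t)v)\;k_n(x-tv,\,y+(1-t)v). \tag{8}$$

We establish three estimates, each uniform over $t\in[0,1)$ and $\Gamma_K$.

First, $V$ is uniformly close to $1$ for $v$ in a small ball, and the two densities are bounded below there. Letting the radius tend to zero after $n\to\infty$ gives

$$f_c\ge e^{-o(n)}. \tag{9}$$

Second, for each fixed $j\ge0$,

$$\int(1+|v|)^j\,p_0(x-tv)\,p_1(y+(1-t)v)\,dv\le C_j. \tag{10}$$

This follows from the Gaussian factor when $t\ge\frac12$, and from the bounded support of $p_1$ when $t\le\frac12$.

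Third, there is $R$ such that $V(x-tv,\,y+(1-t)v)$ is bounded away from $1$ whenever $|v|\ge R$ and $y+(1-t)v\in\operatorname{supp}p_1$. Otherwise, take a sequence with $|v|\to\infty$ and $V\to1$. Then $t\to1$. Along a subsequence the argument of $V$ converges to $(\infty\theta,\,y-b\theta)$, with $y\in K$ and $b\ge0$. The corresponding half-space in (3) misses an open half-ball centered at $y$. So the limit of $V$ is less than $1$, a contradiction.

By these estimates and Theorem 1(2), the region $|v|\ge R$ contributes an exponentially small amount to the mean of $|v|$, under both $W_c$ and $W_c+W_o$. So $u_t(z\mid c)$ and $u_t(z)$ are uniformly bounded.

For $t\in[\delta,1-\delta]$ and $v\ne0$, the pair $(x-tv,\,y+(1-t)v)$ lies outside $\Gamma$ by monotonicity. By compactness, the region $r\le|v|\le R$ is also exponentially negligible for each $r>0$. So both fields converge uniformly to $y-x$. This proves parts 1 and 2 in case (i). Part 3 in that case is immediate from (2).

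In case (ii), lower semicontinuity gives $\Lambda\ge\lambda+2\varepsilon$ on $K$ for some $\varepsilon>0$. We have

$$g_t(z)=\frac1{f_c+f_o}\int\big(u_t(z\mid c)-(y-x+v)\big)\,W_o(v)\,dv .$$

Wherever $W_o>0$, the argument of $k_n$ is one of the pairs in (4). Theorem 1(2), (9) and (10) give $|g_t(z)|\le e^{-n(\lambda+\varepsilon)}$ for large $n$. Thus $w_ng\to0$ uniformly, which proves parts 1 and 2.

For part 3, note that $M_c(0,x)=1$ and $M_o(0,x)^2\le e^{-\lambda-2\varepsilon}$. By (7) and continuity, $f_o/f_c\le e^{-n(\lambda+\varepsilon)}$ near $(0,x)$ for large $n$. Now use (2). ∎

### A.4 Proofs of Theorems 4 and 6

For $0<t<1$, use Minty's theorem to write $z=(1-t)x_t(z)+ty_t(z)$ with $(x_t(z),y_t(z))\in\Gamma$. For every $(x,y)\in\Gamma$, monotonicity gives

$$\max\big\{(1-t)|x_t(z)-x|,\ t\,|y_t(z)-y|\big\}\le|z-(1-t)x-ty|. \tag{11}$$

So $u^\star_t(z)=y_t(z)-x_t(z)$ is continuous and locally Lipschitz in $z$ on $(0,1)\times\mathbb R^d$. The lines $(1-t)x+ty$ with $(x,y)\in\Gamma$ solve $\dot z=u^\star_t(z)$. By uniqueness, they are its only solutions.

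**Theorem 4(a).** Put $y=T(x)$ and $\ell_t=(1-t)x+ty$. Let $K\subset O$ be a closed ball about $y$. There is $r>0$ such that, for all $t\in(0,1)$,

$$|z-\ell_t|\le r\quad\Longrightarrow\quad y_t(z)\in K.$$

For $t\ge\frac12$ this follows from (11). For $t\le\frac12$ it follows from (11) and the continuity of $\partial\varphi$ at the differentiability point $x$.

Let $\tau_n$ be the first time that $|Z^n_t-\ell_t|=r$, or $1$ if there is none. By Lemma 10(1), the errors $Z^n-\ell$ stopped at $\tau_n$ are uniformly Lipschitz. Take any subsequence along which they converge uniformly to some $e$ and $\tau_n\to\tau$. Then $\tau>0$.

By Lemma 10(2), $\ell+e$ solves $\dot z=u_t^\star(z)$ on $(0,\tau)$. It is therefore a line from $\Gamma$ starting at $x$. Since $\partial\varphi(x)=\{y\}$, that line is $\ell$, and $e=0$. So the stopped errors tend to zero, and $\tau_n=1$ for large $n$.

**Theorem 4(b).** Suppose that $Z^n_{t_n}\to y\in O$ along a subsequence. We show that $y=T(x)$.

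Let $K\subset O$ be a closed ball of radius $r$ about $y$. By (11), $y_{t_n}(Z^n_{t_n})\to y$. Define

$$\tau_n=\inf\{s\in(0,t_n]:\ y_t(Z^n_t)\in K\text{ for all }t\in[s,t_n]\}.$$

By Lemma 10(1), the trajectories are uniformly Lipschitz on $[\tau_n,t_n]$. Extend them by constants outside this interval. Pass to a subsequence along which they converge uniformly and $\tau_n\to\tau$.

By Lemma 10(2), the limit equals $(1-t)x'+ty$ on $[\tau,1]$ for some $(x',y)\in\Gamma$. If $\tau=1$, this holds for any such $x'$.

If $\tau>0$, continuity gives $|y_{\tau_n}(Z^n_{\tau_n})-y|=r$ for large $n$. Then (11) gives

$$\tau_nr\le|Z^n_{\tau_n}-(1-\tau_n)x'-\tau_ny|\to0,$$

a contradiction. Hence $\tau_n\to0$ and $Z^n_{\tau_n}\to x'$.

By Lemma 10(3), the speed is uniformly bounded near $(0,x')$. Following the trajectory backward from $\tau_n$ gives $|Z^n_{\tau_n}-x|\le C\tau_n$. So $x'=x$ and $y=T(x)$, which contradicts $T(x)\notin O$.

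Parts (a) and (b) give $\psi(Z^n_{t_n}(x))\to\psi(T(x))$ for almost every $x$. Dominated convergence finishes the proof. ∎

**Theorem 6.** Put $\ell_t=(1-t)x+ty$, and choose $\lambda$ with $\Lambda(y)<\lambda<\liminf\frac1n\log w_n$. By (4) and continuity, there is $t_0\in(0,1)$ with $M_o(t_0,\ell_{t_0})^2>e^{-\lambda}$. Choose a unit vector $\theta$ and $b>0$ such that $\langle\theta,y-\eta\rangle\ge2b$ on $S_o$.

On a small compact neighborhood of $(t_0,\ell_{t_0})$, the following hold for large $n$:

- $f_o\ge e^{-\lambda n}$, by (7).
- $f_c+f_o\le Cn$, since $k_n\le n$.
- $\langle\theta,\mu_c-\mu_o\rangle\ge b$. Indeed, Lemma 10(2) with $w_n=1$ gives $\mu_c\to y_t(z)$ uniformly, and $y_t(z)$ is close to $y$.

By (2), $\langle\theta,u+w_ng\rangle\to\infty$ uniformly on this neighborhood. A trajectory can therefore remain in it only for a time tending to zero. So no subsequence of $Z^n(x)$ converges uniformly to $\ell$. ∎

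### A.5 Proof of Corollary 5

We first fix $n$ and prove that the endpoint exists and lies in $S_c$. This part uses only that $w=w_n$ is bounded and at least $1$. Constants may depend on $n$, $w$ and $x$.

For $t\ge\frac12$, put $\zeta=Z_t/t$ and $\sigma=(1-t)/t=e^{-s}$. Then

$$\frac{d\zeta}{ds}=w(\mu_c-\zeta)-(w-1)(\mu-\zeta). \tag{12}$$

The means are bounded, so $\zeta$ stays bounded. Up to a common factor, the integrands in (1) are

$$e^{-|\zeta-\eta|^2/(2\sigma^2)}\;k_n\big((\zeta-\eta)/\sigma,\,\eta\big)\;\rho_\bullet(\eta).$$

Let $\bar\zeta$ be the projection of $\zeta$ onto $S_c$, and let $D=|\zeta-\bar\zeta|$. Fix a ball in $\Omega_c$ with center $y_0$ and radius $2r$. By convexity, $\Omega_c$ contains the ball with center $(1-\sigma)\bar\zeta+\sigma y_0$ and radius $2r\sigma$.

On the concentric ball of radius $r\sigma$, we have $|\zeta-\eta|^2\le D^2+C\sigma$, and Lemma 9(2) gives $k_n\ge\sigma^{d(n-1)}/C$. So the total weight of class $c$ is at least

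$$C^{-1}\sigma^{dn}e^{-(D^2+C\sigma)/(2\sigma^2)}.$$

The set $\{\eta:|\zeta-\eta|^2>D^2+\sqrt\sigma\}$ has total weight at most $n\,e^{-(D^2+\sqrt\sigma)/(2\sigma^2)}$. Its probability is therefore $O(\sigma)$ under both the conditional and the unconditional posterior.

For $\eta\in S_c$, convexity gives $|\zeta-\eta|^2\ge D^2+|\eta-\bar\zeta|^2$. It follows that

$$|\mu_c-\bar\zeta|\le C\sigma^{1/4},\qquad|\mu-\zeta|\le D+C\sigma^{1/4}.$$

Wherever $D>0$, (12) now gives

$$\frac{dD}{ds}\le-wD+(w-1)D+Ce^{-s/4}=-D+Ce^{-s/4}.$$

Hence $D=O(e^{-s/4})$, and then $|d\zeta/ds|=O(e^{-s/4})$. So $Z^n_1(x)$ exists and lies in $S_c$.

Now let $n\to\infty$. For each $x$, choose $t_n\to1$ with $|Z^n_{t_n}(x)-Z^n_1(x)|\le1/n$. This shows that the conclusions of Theorem 4 also hold for $Z^n_1$. By case (ii) with $\lambda=0$, every limit law agrees with $p_1$ on the open set $U_0$.

Disjointness of the open sets gives $\Omega_c\cap S_o=\emptyset$. By Proposition 3, the restriction of $p_1$ to $U_0$ is $\rho_c=q\,p_1(\cdot\mid c)$. The remaining mass $1-q$ lies on $S_c\setminus U_0$. This set is null by Proposition 3, since the boundary of a convex set is null. ∎

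### A.6 Proofs on the line

The optimal assignment matches ranks. Write $F=F(x)$ and $G=G(y)$, both in $(0,1)$. Put $v_0=\sqrt{FG}+\sqrt{(1-F)(1-G)}$ and $r=\sqrt{FG}/v_0$. Then

$$a_m(x,y)=\sum_j\binom mj^2(FG)^j\big((1-F)(1-G)\big)^{m-j}=v_0^{2m}\sum_j\Big[\binom mj r^j(1-r)^{m-j}\Big]^2. \tag{13}$$

By the local central limit theorem, the last sum is asymptotic to $(4\pi m\,r(1-r))^{-1/2}$, uniformly for $r$ in compact subsets of $(0,1)$. So $V=v_0$, which is (5). When $G\in\{0,1\}$, only one term of the first sum survives and (5) holds as well.

**Proof of Proposition 7.** For $y\in\Omega_c$, the only point paired with $y$ in $\Gamma$ is $x_y=F^{-1}(G(y))$, and $\varphi$ is differentiable there. By (5), the supremum in (4) is attained at $s=0$ and $\eta=\max S_o$. Hence

$$\Lambda(y)=-2\log\cos\big(\vartheta(G(y))-\vartheta(1-q)\big).$$

This is strictly increasing, and $U_\lambda=(y_\lambda,y_+)$.

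The endpoints $Z^n_1(x)$ lie in $[y_-,y_+]$ by Appendix A.5. They are nondecreasing in $x$ because trajectories cannot cross. Theorem 4(a) settles the case $T(x)>y_\lambda$. For all other $x$, monotonicity or the bound $Z^n_1\le y_+$ gives $\limsup Z^n_1(x)\le y_\lambda$.

It remains to show that $\liminf Z^n_1(x)\ge y$ for each $y\in(y_-,y_\lambda)$ and each $x$. By monotonicity we may take $x<x_y$.

For $z\le x_y$, (5) gives $M_o(0,z)^2\ge e^{-\Lambda(y)}$, and $\Lambda(y)<\lambda$. So there are $\varepsilon>0$ and $\lambda'<\lambda$ such that $M_o^2\ge e^{-\lambda'}$ on the rectangle $[0,\varepsilon]\times[x-1,x_y+\varepsilon]$. Since $\mu_c\ge y_-\ge\mu_o$,

$$g\ge\frac{f_o\,(y_--\mu_o)}{f_c+f_o}\ge0 .$$

The numerator is (1) with the density $(y_--\eta)\rho_o(\eta)$. This density satisfies Assumption A on $\Omega_o$, so (7) applies to it. The denominator is at most $Cn$ on the rectangle. Hence the guided velocity tends to $+\infty$ uniformly there, and $Z^n(x)$ reaches $x_y+\varepsilon$ at a time tending to zero.

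For large $n$, at that time it lies above the trajectory with weight $0$ started at $x_y$. It stays above because $g\ge0$. By Theorem 4(a), that trajectory converges uniformly to the line from $x_y$ to $y$. So $\liminf Z^n_1(x)\ge y$. ∎

**Proof of Proposition 8.** Let $s$ range over a compact subset of $(0,1)$, and let $t\in[0,1)$. All estimates below are uniform in both. Put $z=(1-t)x+ty$ and $J=(1-t)p_1(y)+tp_0(x)$. In the variable $v$ of (8), the angle in (5) is, up to sign,

$$\vartheta\big(G(y+(1-t)v)\big)-\vartheta\big(F(x-tv)\big)=\frac{Jv}{2\sqrt{s(1-s)}}+O(v^2).$$

The left side is nondecreasing in $v$. By (10), the complement of any fixed neighborhood of $v=0$ is therefore exponentially negligible in every moment.

Inside a small neighborhood, (13) gives a Gaussian upper bound and a Gaussian limit at scale $n^{-1/2}$. So under the unconditional posterior, $\sqrt n\,v$ converges with all moments to $\mathcal N\big(0,\,2s(1-s)/J^2\big)$. In particular, $u_t(z)\to y-x$.

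The conditional posterior is the unconditional one reweighted by

$$h(y+(1-t)v)=h(y)+(1-t)h'(y)\,v+O(v^2).$$

Hence

$$n\,g_t(z)=\frac{n\operatorname{Cov}\big(v,\,h(y+(1-t)v)\big)}{\mathbb E\,h(y+(1-t)v)}\longrightarrow\frac{2(1-t)\,s(1-s)}{J^2}\,(\log h)'(y).$$

Write $Z^n_t=(1-t)F^{-1}(s^n_t)+tG^{-1}(s^n_t)$. Differentiating gives

$$\dot s^n=\frac{p_0(x)\,p_1(y)}{J}\,\big(u_t-(y-x)+w_ng_t\big).$$

The right side converges uniformly to the field in the statement, which is Lipschitz in $s$ on compact subsets of $(0,1)$, uniformly in $t$. Grönwall's inequality, applied until $s^n$ leaves a compact neighborhood of the limiting solution, completes the proof. ∎
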